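# The Price of Region-Based Forwarding in Networks of Similarity Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of similarity caches, the best cache for a request depends on the exact objects stored at every node. Forwarding is much simpler if each ingress node assigns every region of the catalog to a short list of caches. We determine what this simplification costs. We consider a continuous catalog of fixed dimension $d$, approximation cost $\|x-y\|^\gamma$ for any norm, and piecewise constant demand. Cache sizes tend to infinity, and forwarding tables partition the catalog into a number of cubes that is sublinear in the cache size. With $N$ caches and lists of length $q$, the worst-case ratio to optimal forwarding is $\Theta\big((1+\ln N/\ln(q+1))^{\gamma/d}\big)$, with the placement optimized in both cases. We find the exact leading constant for $q=1$ as $N\to\infty$, and for $q\to\infty$ with $q=N^{o(1)}$. On trees with forwarding towards the root, one node per region loses only a constant factor. For the planar norm-1 model with $\gamma=1$, the worst case of this factor lies between $1.154$ and $1.209$.

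## 1. Introduction

A similarity cache may answer a request with a stored object that is close to the requested one, paying a cost that grows with their distance. The idea originates in multimedia retrieval and contextual advertising [1, 2]. Single caches have been studied in offline, stochastic and adversarial settings [3, 4], and more recently as semantic caches for language models [5].

Networks raise a further question, namely where a request should be served. Zhou et al. [6] optimize routing and placement jointly by a gradient method. In distributed vector search, systems such as Semord [7] map each region of the space to a few peers, and the resulting loss is evaluated experimentally.

The closest work is that of Garetto, Leonardi and Neglia [8]. They assume *optimal forwarding*, obtained either by exchanging the metadata of stored objects or by probing the whole path, and they leave open what happens without it. In a continuous formulation, they show that chains and equi-depth trees fed at the leaves have an optimal solution in which each part of the catalog is handled by a single cache on the path. Forwarding then reduces to a table lookup. They also show that this structure is lost in a tandem with arrivals at both nodes.

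We ask how far the structure extends if some loss is tolerated. We know of no earlier bound on this loss. We allow a list of $q$ nodes per region, so that $q=1$ is the structure of [8]. All results concern the large-cache limit of Sec. 2, in which tables consist of sublinearly many cubes. With $p=\gamma/d$, we obtain the following.

1. There are line networks of at most $N$ caches, with uniform demand, on which every placement and every table lose a factor $\Omega((1+\ln N/\ln(q+1))^p)$. A bounded loss therefore requires $q=N^{\Omega(1)}$.
2. This order is achievable on every network. If $q\to\infty$ and $q=N^{o(1)}$, the worst-case loss is $(1+o(1))(\ln N/\ln q)^p$.
3. For $q=1$ the worst-case loss is $(1+o(1))(\kappa\ln N)^p$, where $\kappa$ is determined by the quantization constant of the norm. In the planar norm-1 model of [8] with $\gamma=1$, this is $(2/3+o(1))\sqrt{\ln N}$.
4. On trees with forwarding towards the root, $q=1$ loses a factor independent of $N$. This holds for arbitrary capacities and link costs, with a different demand at every node. In the planar model just mentioned, the loss is always below $21\%$ and can exceed $15\%$.

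Several of our tools are classical. The localization arguments come from quantization theory [9, 10]. Sec. 4.3 uses threshold sampling [11], and Sec. 4.4 uses random shifts in the spirit of [12]. Sec. 5 draws on randomized online bidding [13] and on the integrality of location problems on trees [14].

## 2. Assumptions and problem formulation

Fix $d\ge1$, $\gamma>0$ and a norm on $\mathbb R^d$ whose unit ball has volume $\omega$. Put $p=\gamma/d$. Constants denoted $C$ depend only on these data.

The catalog is $\mathcal X=[0,1]^d$, and any of its points may be stored. It is divided into $M$ congruent cubes, called regions. A *network* consists of:

- caches $1,\dots,N$ with relative capacities $k_j>0$;
- a finite set of ingress nodes $i$, with request densities $\lambda_i(x)\ge0$ that are constant on each region;
- retrieval costs $h_{ij}\in[0,\infty]$ for $j=0,\dots,N$, at least one of them finite for each $i$.

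Index $0$ denotes the repository used by ingress $i$, which holds $A_0=\mathcal X$.

At scale $n$, cache $j$ stores a set $A_j$ of at most $k_jn$ objects. Approximation costs are then of order $n^{-p}$. We take the retrieval costs to be $h_{ij}n^{-p}$, so that both terms matter, and we multiply all costs by $n^p$. If a request for $x$ at ingress $i$ may use the nodes in $J_i(x)$, the expected cost is
$$
\sum_i\int_{\mathcal X}\lambda_i(x)\min_{j\in J_i(x)}\big[h_{ij}+n^p\operatorname{dist}(x,A_j)^\gamma\big]\,dx. \tag{1}
$$

Under optimal forwarding, $J_i(x)=\{0,\dots,N\}$. We write $\mathrm{OPT}$ for the lower limit, as $n\to\infty$, of the minimum of (1) over placements.

A *$q$-table* is a partition of $\mathcal X$ into axis-parallel cubes of arbitrary sizes, with a list of at most $q$ nodes for each cube. Every ingress has its own table, which defines $J_i(x)$. We write $\mathrm{TAB}_q$ for the infimum of the lower limit of (1), over all sequences of placements and of $q$-tables with $o(n)$ cubes.

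The *price of region-based forwarding* is the least number $\Pi(N,q)$ such that
$$
\mathrm{TAB}_q\le\Pi(N,q)\,\mathrm{OPT}
$$
for every network with at most $N$ caches.

**Remark 1.** Formula (1) credits each request with the best node on its list. Our lower bounds therefore hold for any way of choosing within the list, such as a distance threshold. They do not cover rules that resolve the catalog at the scale of individual stored objects, such as hashing of very small cells.

## 3. Preliminary: periodic patterns

### 3.1. A single cache

A *periodic set* has the form $P=F+w\mathbb Z^d$, with $F$ finite and period $w>0$. Let $\operatorname{dens}(P)$ be its number of points per unit volume. For $x$ uniform in a period cube, let $D(P)=\mathbb E\operatorname{dist}(x,P)^\gamma$. The union bound gives
$$
\Pr(\operatorname{dist}(x,P)\le r)\le\omega r^d\operatorname{dens}(P). \tag{2}
$$
Define
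$$
Q=\inf_{P\ne\emptyset}\operatorname{dens}(P)^pD(P),\qquad \kappa=\omega Q^{1/p}.
$$
The number $Q$ is Zador's quantization constant [9, 10]. Integrating (2) gives $\kappa^p\ge1/(1+p)$. Equality holds when balls tile space periodically, as they do for the norm-1 in the plane.

By dilating a nearly optimal set, a cache obtains mean approximation cost at most $g$ with density
$$
\kappa/(\omega g^{1/p}), \tag{3}
$$
up to a factor arbitrarily close to one. We omit this factor below, since it can be sent to one at the end. The period can be taken rational, and finitely many sets with rational periods have a common period.

### 3.2. From patterns to networks

A *pattern* $P$ is a family $P_1,\dots,P_N$ of periodic sets with a common period, together with $P_0=\mathbb R^d$. For a list $J$, let $c_i(P,J)$ be the mean over $x$ of
$$
\min_{j\in J}\,[h_{ij}+\operatorname{dist}(x,P_j)^\gamma].
$$
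We write $c_i(P)$ when $J$ contains all nodes. For a vector $\sigma$ we put $\sigma(J)=\sum_{j\in J}\sigma_j$.

The next three lemmas are proved in Appendix A. The first also bounds $\mathrm{OPT}$, because $\mathrm{OPT}=\mathrm{TAB}_{N+1}$.

**Lemma 3.1.** *For each region $R$, let $P^R$ be a random pattern with random lists $J_i^R$ of size at most $q$ and finite expected costs. Let $a\ge1$, and suppose that $M^{-1}\sum_R\mathbb E\operatorname{dens}(P_j^R)\le ak_j$ for all $j$. Then, with $\lambda_i^R$ the value of $\lambda_i$ on $R$,*
$$
\mathrm{TAB}_q\le\frac{a^p}{M}\sum_{R,i}\lambda_i^R\,\mathbb E\,c_i(P^R,J_i^R).
$$

**Lemma 3.2.** *Let $a\ge1$ and $\beta>0$. Suppose that for every pattern $P$ of nonempty sets there is a random pattern $P'$, with lists $J_i$ of size at most $q$, such that for all $i$ and $j$*
$$
\mathbb E\operatorname{dens}(P_j')\le a\operatorname{dens}(P_j),\qquad \mathbb E\,c_i(P',J_i)\le\beta\,c_i(P).
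$$
*Then $\mathrm{TAB}_q\le a^p\beta\,\mathrm{OPT}$.*

Our lower bounds use *access networks*. In such a network, each ingress is identified with a nonempty set $S$ of caches and has a uniform request density $\lambda_S$. Its retrieval cost is zero on $S$ and infinite elsewhere, including at the repository.

**Lemma 3.3.** *Consider an access network and constants $B,\mu_1,\dots,\mu_N>0$. Suppose that*
$$
\sum_S\lambda_S\,\sigma(J_S)^{-p}\ge B\Big(\sum_j\mu_j\sigma_j\Big)^{-p}
$$
*for all $\sigma\in(0,\infty)^N$ and all nonempty lists $J_S\subseteq S$ of size at most $q$. Then $\mathrm{TAB}_q\ge QB\big(\sum_j\mu_jk_j\big)^{-p}$.*

**Remark 2.** Zero link costs and an unreachable repository are only conveniences. Small positive link costs do not decrease $\mathrm{TAB}_q$, and they increase $\mathrm{OPT}$ arbitrarily little. A repository at a large finite cost $H$ helps no more than adding a grid of $O(nH^{-1/p})$ objects to every cache. Our lower bounds thus persist, with arbitrarily small loss, under both changes.

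## 4. General networks

Our main result is the following.

**Proposition 4.1.** *Fix the dimension, the norm and $\gamma$.*

*(a) Uniformly in $N,q\ge1$,*
$$
\Pi(N,q)=\Theta\Big(\Big(1+\frac{\ln N}{\ln(q+1)}\Big)^p\Big).
$$

*(b) As $N\to\infty$, $\ \Pi(N,1)=(1+o(1))(\kappa\ln N)^p$.*

*(c) If $q\to\infty$ and $\ln N/\ln q\to\infty$, then $\Pi(N,q)=(1+o(1))(\ln N/\ln q)^p$.*

Sec. 4.1 gives the lower bounds in (a) and (c). Sec. 4.2 proves (b). Secs. 4.3 and 4.4 give the two remaining upper bounds.

### 4.1. Line topology

We place the caches on a line and let each ingress use an interval of consecutive caches. Under optimal forwarding, one placement can serve intervals of many lengths at once. A table must instead concentrate memory in a few caches of each interval, and it pays for this separately at each length.

For an integer $s\ge2$, let $Q_s$ be the minimum of $\operatorname{dens}(Y)^pD(Y)$ over nonempty sets $Y\subseteq(s-1)^{-1}\mathbb Z^d$ of period $1$. Clearly $Q\le Q_s\le Q_2$. Rounding the points of a nearly optimal set shows that $Q_s\to Q$ as $s\to\infty$.

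**Proposition 4.2.** *Let $b=s^d>q+1$ and $N=b^L$, with $L\ge0$ an integer. There is an access network of $N$ equal caches, whose ingress nodes are at most $2N$ intervals of a line, such that*
$$
\frac{\mathrm{TAB}_q}{\mathrm{OPT}}\ge\frac{Q}{Q_s}\Big(1-\frac q{b-1}\Big)^{1+p}(L+1)^p. \tag{4}
$$

*Proof.* Label the caches by strings $(a_1,\dots,a_L)$ with $a_t\in\{0,\dots,s-1\}^d$, and set $k_j=1$. Order them lexicographically, with $a_L$ most significant. For $l=0,\dots,L$, a *level-$l$ interval* consists of the $b^l$ caches that share $a_{l+1},\dots,a_L$. There are $m_l=b^{L-l}$ such intervals. Each interval $S$ is an ingress, with $\lambda_S=|S|^{1+p}/N$.

*Optimal forwarding.* Let $Y$ attain $Q_s$, and give cache $(a_1,\dots,a_L)$ the set $Y+\sum_ta_ts^{-t}$. Since $s-1$ divides $s^l-1$, we have $s^ly-y\in\mathbb Z^d$ for every $y\in Y$. The caches of a level-$l$ interval therefore hold, together, a translate of
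$$
Y+s^{-l}\mathbb Z^d=s^{-l}(s^lY+\mathbb Z^d)=s^{-l}Y.
$$
Dilate the pattern so that each cache has density one. Interval $S$ then has mean cost $Q_s|S|^{-p}$, so each level contributes $Q_s$. Lemma 3.1 gives $\mathrm{OPT}\le(L+1)Q_s$.

*Tables.* Take $\sigma$ and lists $J_S$ as in Lemma 3.3. Rank the caches by decreasing $\sigma_j$, and put $\varepsilon=q/(b-1)$ and $t_l=\lfloor\varepsilon m_l\rfloor$.

At level $l$, discard the intervals that contain one of the first $t_l$ caches in the ranking. At least $(1-\varepsilon)m_l$ intervals are kept. Their lists are disjoint and contain at most $qm_l$ caches, all of rank greater than $t_l$. Hence the sum of their values $\sigma(J_S)$ is at most the sum of $\sigma$ over the ranks in $(t_l,\,t_l+qm_l]$.

These ranges of ranks are disjoint for different levels. Indeed, for $l\ge1$ the integer $t_l+qm_l$ is at most $(\varepsilon+q)m_l=\varepsilon m_{l-1}$, and so it is at most $t_{l-1}$. With $\bar\sigma=N^{-1}\sum_j\sigma_j$, we obtain
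$$
\sum_{S\text{ kept}}\frac{|S|}{N}\cdot\frac{\sigma(J_S)}{|S|}\le\bar\sigma,
\qquad
W:=\sum_{S\text{ kept}}\frac{|S|}N\ge(1-\varepsilon)(L+1).
$$
By Jensen's inequality,
$$
\sum_S\lambda_S\sigma(J_S)^{-p}\ge\sum_{S\text{ kept}}\frac{|S|}N\Big(\frac{\sigma(J_S)}{|S|}\Big)^{-p}\ge W^{1+p}\bar\sigma^{-p}.
$$
Lemma 3.3 with $\mu_j=1/N$ gives $\mathrm{TAB}_q\ge Q\big((1-\varepsilon)(L+1)\big)^{1+p}$, which proves (4). ∎

For general $N$, use $L=\lfloor\log_bN\rfloor$. Taking the least $s$ with $s^d\ge2q+1$ gives the lower bound in (a). Taking $s=\lceil(q\ln q)^{1/d}\rceil$ gives the lower bound in (c).

**Remark 3.** Taking $s=\lfloor N^{1/d}\rfloor$ and $L=1$ shows that $\Pi(N,q)\ge2^p-o(1)$ whenever $q=o(N)$. A worst-case ratio tending to one thus requires lists that contain a constant fraction of all caches.

### 4.2. One node per region

*Proof of the upper bound in (b).* Fix a pattern $P$ with densities $\rho_j>0$, and let $\varepsilon\in(0,1)$. For $x$ uniform in a period cube, put
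$$
v_j=\omega\rho_j\operatorname{dist}(x,P_j)^d.
$$
By (2), $\Pr(v_j\le t)\le t$. The event $E$ that $v_j>\varepsilon/N$ for all $j$ therefore has probability at least $1-\varepsilon$.

Draw one point $x$ conditionally on $E$, and put $g_j=\operatorname{dist}(x,P_j)^\gamma$. Give cache $j$ a periodic set with mean approximation cost at most $g_j$. By (3), its density is $\kappa\rho_j/v_j$. Each ingress $i$ lists the node that minimizes $h_{ij}+g_j$, where $g_0=0$.

The mean cost of ingress $i$ is now at most its cost at the point $x$ under $P$. Its expectation is thus at most $c_i(P)/(1-\varepsilon)$. Moreover,
$$
\mathbb E[v_j^{-1}\mid E]\le\frac1{1-\varepsilon}\int_0^{N/\varepsilon}\min(1,u^{-1})\,du=\frac{1+\ln(N/\varepsilon)}{1-\varepsilon}.
$$
With $\varepsilon=1/\ln N$, Lemma 3.2 applies with $a=(1+o(1))\kappa\ln N$ and $\beta=1+o(1)$. ∎

The matching example, unlike the line, has exponentially many ingress nodes.

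*Proof of the lower bound in (b).* Set $k_j=1$. Make every nonempty set $S$ of caches an ingress, with
$$
\lambda_S=\int_0^1t^{p-1}\,t^{|S|}(1-t)^{N-|S|}\,dt.
$$

*Optimal forwarding.* Give each cache $V$ independent uniform points in a period cube of volume $V$. A ball of radius $r$ that fits in this cube misses the points of $m$ given caches with probability at most $e^{-m\omega r^d}$. Larger radii contribute $o(1)$ to the mean cost as $V\to\infty$, because their probability is exponentially small in $V$. An ingress of size $m$ therefore has expected cost at most $\Gamma(1+p)(m\omega)^{-p}+o(1)$.

The sets of size $m$ have total rate $N!\,\Gamma(m+p)/\big(m!\,\Gamma(N+1+p)\big)$. Lemma 3.1 gives
$$
\mathrm{OPT}\le\frac{\Gamma(1+p)\,N!}{\omega^p\,\Gamma(N+1+p)}\sum_{m=1}^N\frac{\Gamma(m+p)}{m!\,m^p}
=(1+o(1))\frac{\Gamma(1+p)\ln N}{\omega^pN^p}.
$$

*Tables.* By symmetry, assume that $\sigma_1\ge\dots\ge\sigma_N$. The best list for $S$ is then its smallest index. The sets with smallest index $j$ have total rate
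$$
\pi_j=\int_0^1t^p(1-t)^{j-1}dt\sim\Gamma(1+p)\,j^{-1-p}\qquad(j\to\infty).
$$
By Hölder's inequality,
$$
\sum_j\pi_j\sigma_j^{-p}\ge\Big(\sum_j\pi_j^{1/(1+p)}\Big)^{1+p}\Big(\sum_j\sigma_j\Big)^{-p}.
$$
Lemma 3.3 with $\mu_j=1$ gives
$$
\mathrm{TAB}_1\ge(1-o(1))\,Q\,\Gamma(1+p)(\ln N)^{1+p}N^{-p}.
$$
The ratio of the two bounds is $(1-o(1))Q\omega^p(\ln N)^p=(1-o(1))(\kappa\ln N)^p$. ∎

### 4.3. An upper bound for every list length

Put $\Lambda_q=1+\ln N/\ln(q+1)$. The next lemma shows that, with $O(\Lambda_q)$ times more memory, $q$ members of any set of caches can stand in for the whole set.

**Lemma 4.3.** *Let $\rho_1,\dots,\rho_N>0$. There are random periodic sets $G_j$ with a fixed common rational period, and random lists $J(S)\subseteq S$ of size at most $q$, such that $\mathbb E\operatorname{dens}(G_j)\le C\Lambda_q\rho_j$ and*
$$
\mathbb E\min_{j\in J(S)}\operatorname{dist}(x,G_j)^\gamma\le C\rho(S)^{-p}
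$$
*for every nonempty set $S$ of caches and every $x\in\mathbb R^d$.*

*Proof.* Let $b=q+1$. For integers $l$ with $b^l\le2N\rho_j$, define independent variables $X_{jl}$ as follows. If $b^l\le\rho_j$, set $X_{jl}=\rho_j$. Otherwise, set $X_{jl}=b^l$ with probability $\rho_j/b^l$, and $X_{jl}=0$ with the remaining probability. Then $\sigma_j=\max_lX_{jl}$ takes finitely many values, and
$$
\mathbb E\sigma_j\le(2+\log_b(2N))\rho_j.
$$
Let $J(S)$ consist of the $\min(q,|S|)$ members of $S$ with largest $\sigma_j$, and put $Z=\sigma(J(S))$.

The set $S'=\{j\in S:\rho_j\ge\rho(S)/(2N)\}$ has weight $\mu:=\rho(S')\ge\rho(S)/2$. Given $t\in(0,1]$, choose $l$ with $t\mu/b<b^l\le t\mu$. Then $X_{jl}$ is defined for all $j\in S'$.

The sum $Z_l=\sum_{j\in S'}X_{jl}$ has mean $\mu$, and its nonconstant terms lie in $[0,b^l]$. Chernoff's bound gives
$$
\Pr(Z_l\le\mu/2)\le e^{-\mu/(8b^l)}\le e^{-1/(8t)}.
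$$
Every nonzero term is at least $b^l$, so $Z\ge\min(Z_l,qb^l)$. Since $qb^l\ge t\mu/2$, it follows that $\Pr(Z<t\mu/2)\le e^{-1/(8t)}$. Integrating gives $\mathbb EZ^{-p}\le C\rho(S)^{-p}$.

Finally, let $G_j$ be a cubic grid whose mesh is a power of two and whose density lies in $[\sigma_j,2^d\sigma_j)$. Shift the grids uniformly and independently. Given $\sigma$, the grids of $J(S)$ all miss $x+[-r,r]^d$ with probability at most $e^{-Z(2r)^d}$. The conditional expected approximation cost is therefore at most $CZ^{-p}$. ∎

*Proof of the upper bound in (a).* Fix a pattern $P$ with densities $\rho_j>0$, and write $c_i=c_i(P)$. Apply Lemma 4.3 to the weights $\eta\rho_j$, where $\eta\in(0,1]$.

If $h_{i0}\le2c_i$, ingress $i$ lists the repository. Otherwise, let $S=\{j\ge1:h_{ij}\le2c_i\}$. By Markov's inequality, at least half of the space is served at cost at most $2c_i$, necessarily by caches in $S$. Thus (2) gives $\omega\rho(S)(2c_i)^{1/p}\ge1/2$, and ingress $i$ lists $J(S)$.

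In both cases, the expected cost at every point is at most
$$
C\eta^{-p}c_i. \tag{5}
$$
Taking $\eta=1$, Lemma 3.2 applies with $a=C\Lambda_q$ and $\beta=C$. ∎

### 4.4. The exact constant for long lists

Independent grids lose a constant factor, because they destroy the relative positions of objects in different caches. To preserve these positions, we cut a small window out of the given pattern and repeat it periodically. Only the caches that have an object in the window need to be listed.

*Proof of the upper bound in (c).* Fix $\eta\in(0,1]$ and $K\ge1$. Let $q$ be large enough that $q\ge4$ and
$$
s=\big\lfloor(q/(2K^{d+2}))^{1/d}\big\rfloor\ge2.
$$
Fix $P$, with $\rho_j$ and $c_i$ as above. Apply Lemma 4.3 to the weights $\eta\rho_j$ with list length $\lfloor q/4\rfloor$.

If $c_i=0$, then $h_{i0}=0$ and ingress $i$ lists the repository. For any other ingress put $r_i=c_i^{1/\gamma}$. Let $h_i^*\in[0,\infty]$ be the least $t$ for which the nodes with $h_{ij}\le t$ have total density at least $Kr_i^{-d}$, counting the repository as infinitely dense. The nodes with $h_{ij}<h_i^*$ are then caches, and their total density is below $Kr_i^{-d}$. Define
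$$
S_i=\{j:\ h_{ij}<h_i^*,\ \ \rho_jr_i^d\ge1/(NK)\}.
$$
Let $w_i$ be the least number of the form $s^l$, $l\in\mathbb Z$, that is at least $Kr_i$.

*Placement.* Draw $z$ uniformly in a period cube of $P$, independently of the grids and their lists. Put $\Omega_w=z+[0,w)^d$. Cache $j$ stores $G_j$ and, for each distinct $w\in\{w_i:j\in S_i\}$, the set
$$
(P_j\cap\Omega_w)+w\mathbb Z^d. \tag{6}
$$
Each set (6) has expected density $\rho_j$. If $j\in S_i$, then $1/(NK)\le\rho_jr_i^d<K$. Cache $j$ therefore stores at most $2+\ln(NK^2)/(d\ln s)$ sets of the form (6). Since $d\ln s=\ln q-O(1)$ for fixed $K$, its expected density is at most $a\rho_j$, with
$$
a=(1+C\eta+o(1))\,\ln N/\ln q. \tag{7}
$$

*Lists.* Ingress $i$ uses the union of three lists, of total size at most $q$.

- The *safety list* is the list that gives (5).
- The *fallback list* is used if $h_i^*<\infty$. It is the repository if $h_{i0}\le h_i^*$, and $J(\{j:h_{ij}\le h_i^*\})$ otherwise. Its expected cost at every point is at most $h_i^*+C(\eta K)^{-p}c_i$.
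- The *window list* consists of the caches $j\in S_i$ for which $P_j$ meets $\Omega_{w_i}$, provided that there are at most $q/2$ of them. Otherwise it is empty, and we say that it overflows.

*Cost.* Let $f(x)$ be the cost of serving $x$ from the window list, using only the sets (6) with $w=w_i$. Given $z$, the expected cost at $x$ is at most
$$
\min\big\{f(x),\ h_i^*+C(\eta K)^{-p}c_i,\ C\eta^{-p}c_i\big\}. \tag{8}
$$
This bound has period $w_i$, so we may average it over $x$ uniform in $\Omega_{w_i}$. After averaging over $z$ as well, $x$ is uniform modulo the period of $P$.

Let $c_i(x)$ be the cost at $x$ under $P$ with optimal forwarding, and put $\bar r=K^{1/(2d)}r_i$. Consider four bad events.

1. $c_i(x)>\bar r^{\,\gamma}$. By Markov's inequality, the probability is at most $K^{-p/2}$.
2. Some $P_j$ with $\rho_jr_i^d<1/(NK)$ has a point within distance $\bar r$ of $x$. By (2), the probability is at most $\omega K^{-1/2}$.
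3. The ball of radius $\bar r$ around $x$ leaves $\Omega_{w_i}$. The probability is at most $C\bar r/w_i\le CK^{-1/2}$.
4. The window list overflows. The caches of $S_i$ have on average at most $Kr_i^{-d}(sKr_i)^d\le q/(2K)$ points in the window, so the probability is at most $1/K$.

Suppose that none of these events occurs and that $c_i(x)<h_i^*$. The object that serves $x$ under $P$ is then within distance $\bar r$ of $x$, belongs to a cache of $S_i$, and lies in the window. Hence $f(x)\le c_i(x)$.

Outside the bad events we therefore have $\min\{f(x),h_i^*\}\le c_i(x)$. On the bad events we use the third term of (8). The expected mean cost is at most $\beta c_i$, with
$$
\beta=1+C\eta^{-p}\big(K^{-p/2}+K^{-1/2}\big). \tag{9}
$$
The bounds (7) and (9) are uniform over networks and patterns. Apply Lemma 3.2 and take the limit in $N$ and $q$. Then let $K\to\infty$, and finally $\eta\to0$. ∎

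## 5. Tree topologies

In a *tree network*, caches and ingress nodes are vertices of a rooted tree with nonnegative edge lengths. For a cache $j$, the cost $h_{ij}$ is the length of the path from $i$ to $j$ if $j$ is $i$ or an ancestor of $i$, and is infinite otherwise. Repository costs are arbitrary. This class contains the chains, the equi-depth trees and the tandem of [8].

### 5.1. Arbitrary trees

**Proposition 5.1.** *In every tree network, for every $\ell>0$,*
$$
\mathrm{TAB}_1\le\beta_\ell\,\mathrm{OPT},\qquad \beta_\ell=(1+p)\,\kappa^p\,\frac{e^{p\ell}-1}{p\,\ell^{1+p}}.
$$

For the norm-1 in the plane, $(1+p)\kappa^p=1$. With $\gamma=1$ and $\ell=7/4$, this gives $\beta_\ell<1.209$.

*Proof.* Fix a pattern $P$ with densities $\rho_j>0$, and set $\rho_v=0$ at vertices without a cache. Define the path costs $h_{vj}$ as above for every vertex $v$, and put
$$
F_v(t)=\omega\sum_{j\ge1}\rho_j(t-h_{vj})_+^{1/p}.
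$$
By (2), $F_v(t)$ bounds the fraction of space that the caches serve from $v$ at cost at most $t$. For any function of this form, $F(t)/t^{1/p}$ is nondecreasing on $t>0$.

Put $\theta=\kappa/\ell$. Let $\chi$ be the distribution function of the density $1/(\ell u)$ on $[\theta,\theta e^\ell]$.

*Step 1: construction.* We choose random target costs $g_v\in(0,\infty]$, where $\infty$ means an empty cache, such that $H_v=\min_{j\ge1}(h_{vj}+g_j)$ satisfies
$$
\mathbb E\frac{\kappa}{\omega g_v^{1/p}}\le\rho_v,\qquad \Pr(H_v\le t)\ge\chi(F_v(t))\quad\text{for all }t. \tag{10}
$$

We proceed from the root downwards. Let $v'$ be the parent of $v$, at distance $h$. At the root, use $F_{v'}=0$ and $H_{v'}=\infty$. For $0\le y\le\rho_v$ and $t\ge0$, put
$$
F^y(t)=F_{v'}(t-h)+\omega y\,t^{1/p},
$$
so that $F^{\rho_v}=F_v$. For $y>0$, let $t_y>0$ solve $F^y(t_y)=\theta$. Define a measure on $(0,\infty)$ by
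$$
\nu=\int_0^{\rho_v}\frac{\omega\,t_y^{1/p}}{\kappa}\,\delta_{t_y}\,dy.
$$
It satisfies $\int\kappa/(\omega t^{1/p})\,d\nu(t)=\rho_v$.

Fix $t>0$. The function $y\mapsto\chi(F^y(t))$ is Lipschitz. Where its derivative is nonzero, we have $F^y(t)\ge\theta$ and hence $t_y\le t$. There the derivative equals
$$
\frac{\omega t^{1/p}}{\ell F^y(t)}\le\frac{\omega t_y^{1/p}}{\ell\theta}=\frac{\omega t_y^{1/p}}{\kappa}.
$$
Integrating over $y$ gives
$$
\chi(F_v(t))\le\chi(F_{v'}(t-h))+\nu((0,t]). \tag{11}
$$

Using extra randomness if necessary, write $H_{v'}$ as its quantile function evaluated at a variable $U$ uniform on $(0,1)$. Set
$$
g_v=\inf\{t:\nu((0,t])\ge1-U\}.
$$
Thus cache $v$ spends its memory when the upstream caches perform worst. The law of $g_v$ on $(0,\infty)$ is dominated by $\nu$, which gives the first part of (10).

Up to null sets, the events $\{H_{v'}\le t-h\}$ and $\{g_v\le t\}$ correspond to an initial and a final segment of the values of $U$. Since $H_v=\min(H_{v'}+h,g_v)$,
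$$
\Pr(H_v\le t)=\min\big\{1,\ \Pr(H_{v'}\le t-h)+\nu((0,t])\big\}.
$$
The induction hypothesis and (11) give the second part of (10).

*Step 2: cost.* Realize the targets $g_j$ by (3). By (10), the expected densities do not increase. Ingress $i$ lists a node that attains $\min(H_i,h_{i0})$.

Put $\tau(u)=\min\{h_{i0},F_i^{-1}(u)\}$, with $F_i^{-1}=\infty$ if $i$ reaches no cache. By (10), the expected cost of ingress $i$ is at most
$$
I(\tau)=\frac1\ell\int_\theta^{\theta e^\ell}\tau(u)\frac{du}u.
$$
On the other hand,
$$
c_i(P)\ge\int_0^{h_{i0}}(1-F_i(t))_+\,dt=\int_0^1\tau(u)\,du.
$$
By Lemma 3.2, it remains to show that $I(\tau)\le\beta_\ell\int_0^1\tau$.

The ratio $\tau(u)/u^p$ is nonincreasing. Hence $\tau$ is a nonnegative mixture of the functions $\tau_f(u)=u^p\mathbf 1\{u\le f\}$, $f\in(0,\infty]$, and it suffices to check these.

If $f\ge1$, then
$$
I(\tau_f)\le\frac{\theta^p(e^{p\ell}-1)}{p\ell}=\frac{\beta_\ell}{1+p}=\beta_\ell\int_0^1\tau_f.
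$$
For $f<1$, note that $(f^p-\theta^p)/f^{1+p}$ attains its maximum over $f>0$ at $f^p=(1+p)\theta^p$. Together with $\kappa^p\ge1/(1+p)$, this gives
$$
I(\tau_f)\le\frac{(f^p-\theta^p)_+}{p\ell}\le\frac1{(1+p)^{1/p}\kappa}\cdot\frac{f^{1+p}}{1+p}\le\int_0^1\tau_f.
$$
Finally, $\beta_\ell\ge1$, because $(e^{p\ell}-1)/(p\ell)\ge e^{p\ell/2}\ge\ell^p$. ∎

### 5.2. A chain with arrivals at every node

**Proposition 5.2.** *For the norm-1 in the plane, there is a chain of $N$ caches with*
$$
\mathrm{TAB}_1\ge\Big(\frac{4N}{3N+1}\Big)^{\gamma/2}\mathrm{OPT}>0.
$$

For $\gamma=1$ the factor tends to $2/\sqrt3>1.154$.

*Proof.* Number the caches from the root. Consider the access network in which ingress $j$ reaches caches $1,\dots,j$ and has request density $4^{jp}$. Set $k_1=4$ and $k_j=3\cdot4^{j-1}$ for $j\ge2$, so that $k_1+\dots+k_j=4^j$.

Repeatedly halving a lattice tessellation by norm-1 balls gives nested lattices of densities $4^j$, each of which attains $Q$. Cache $j$ stores the points that are new in the $j$-th lattice. Hence $\mathrm{OPT}\le NQ$, and the union bound over balls shows that equality holds.

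Given $\sigma$, the best list for ingress $j$ is the cache with largest $\sigma$ among $1,\dots,j$. The successive records of $\sigma$ split the chain into blocks. A block of length $m$ that starts at $j$ contributes
$$
\sigma_j^{-p}\,4^{jp}\sum_{t=0}^{m-1}4^{tp}\ge(4^{-j}\sigma_j)^{-p}\,m\,2^{p(m-1)}\ge(4^{-j}\sigma_j)^{-p}m^{1+p},
$$
by the inequality of arithmetic and geometric means. By Hölder's inequality, the sum over the blocks is at least $N^{1+p}\big(\sum_j4^{-j}\sigma_j\big)^{-p}$. Now apply Lemma 3.3 with $\mu_j=4^{-j}$, for which $\sum_j\mu_jk_j=(3N+1)/4$. ∎

## 6. Conclusions

In the continuous large-cache limit, the rule of one node per region extends from equi-depth trees to all trees at a constant loss. It does not extend to general networks. Even on a line, tables with sublinearly many cubes need lists of polynomial length to keep the loss bounded, and our upper bounds match this trade-off.

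The exact constant for trees remains open, as does the leading constant for fixed $q\ge2$. Our results also do not address small caches in high dimension.

## Appendix A. Proofs of the lemmas of Sec. 3

*Proof of Lemma 3.1.* The mean of an integrable random vector in finite dimension is a finite convex combination of its values. Applying this to the vector of densities and costs, we may assume that each random pattern, with its lists, takes finitely many values.

Take $a'>a$ and dilate all patterns by $(a')^{1/d}$. This divides the densities by $a'$ and multiplies the costs by at most $(a')^p$.

Cut each region into equal cubes, whose number does not depend on $n$. Assign the cubes to the patterns in proportions close to their probabilities. In a cube assigned to $P$, cache $j$ stores the points of $n^{-1/d}P_j$ that lie in the cube, and each ingress uses the corresponding list.

For large $n$, the normalized cost is bounded in each cube. It differs from the periodic cost only within distance $O(n^{-1/d})$ of the boundary. The mean costs and the densities therefore converge to their periodic values. Since $a'>a$, the capacity constraints hold when the proportions are accurate enough and $n$ is large. Let the proportions become exact, and then let $a'\downarrow a$. ∎

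*Proof of Lemma 3.2.* Fix $\varepsilon>0$. For arbitrarily large $n$ there is a placement of cost at most $\mathrm{OPT}+\varepsilon$. Dilate it by $n^{1/d}$.

For each region $R$, keep the points of $A_j$ that lie in $R$. Add a cubic grid of density at most $\varepsilon k_j$ whose mesh is bounded independently of $n$, and extend the result periodically. This gives patterns $P^R$ of nonempty sets, with
$$
M^{-1}\sum_R\operatorname{dens}(P_j^R)\le(1+\varepsilon)k_j.
$$

Every point is within a distance $\Delta$, independent of $n$, of every $P_j^R$. At points of $R$ farther than $\Delta$ from its boundary, no distance has increased. The remaining points form a fraction $o(1)$ of $R$ and have bounded cost. Hence
$$
M^{-1}\sum_{R,i}\lambda_i^Rc_i(P^R)\le\mathrm{OPT}+\varepsilon+o(1).
$$
Apply the hypothesis to each $P^R$, and then Lemma 3.1 with factor $(1+\varepsilon)a$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

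*Proof of Lemma 3.3.* We first recall the "firewall" argument of quantization theory [10]. For every $\varepsilon\in(0,1)$ there is $m_\varepsilon\ge1$ such that, for any cube $Z$ of side $\delta$ and any finite set $A$,
$$
\delta^{-d}\int_Z\operatorname{dist}(x,A)^\gamma dx\ge(1-\varepsilon)^{d+\gamma}\,Q\,\delta^\gamma\,(|A\cap Z|+m_\varepsilon)^{-p}. \tag{12}
$$
To see this, let $Z'$ be the concentric cube of side $(1-\varepsilon)\delta$. Choose $m_\varepsilon$ points such that every point of $Z'$ is closer to one of them than to the complement of $Z$. Let $A'$ consist of these points and $A\cap Z$. On $Z'$ we have $\operatorname{dist}(x,A)\ge\operatorname{dist}(x,A')$. The definition of $Q$, applied to $A'+(1-\varepsilon)\delta\mathbb Z^d$, now gives (12).

Consider placements and tables with at most $T=o(n)$ cubes each. Cut $\mathcal X$ into half-open cells of side $\delta$, chosen so that $T\delta^d\to0$ and $n\delta^d\to\infty$. Call a cell *good* if it lies within a single cube of every table.

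In a table cube of side $u$, the cells contained in it miss a volume of at most $2d\delta u^{d-1}$. Summing over a table and using Hölder's inequality gives at most $2d\delta T^{1/d}=o(1)$. The number of tables is fixed, so the good cells have total volume $1-o(1)$.

In a good cell $Z$, put $\sigma_j=(|A_j\cap Z|+m_\varepsilon)/(n\delta^d)$. Remove unreachable nodes from the lists. If a list becomes empty, the cost is infinite and there is nothing to prove. Otherwise, by (12) and the hypothesis, the mean over $Z$ of the total normalized cost is at least
$$
(1-\varepsilon)^{d+\gamma}Q\sum_S\lambda_S\sigma(J_S)^{-p}\ge(1-\varepsilon)^{d+\gamma}QB\Big(\sum_j\mu_j\sigma_j\Big)^{-p}.
$$
The average of $\sigma_j$ over the good cells is at most $k_j+o(1)$. Apply Jensen's inequality, let $n\to\infty$, and then let $\varepsilon\to0$. ∎
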